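\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}

\def\Pr{\mathbb{P}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A Short Proof of the Tight Lower Bound on the Probability that a
  Binomial Reaches its Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Greenberg and Mohri showed that a binomial random variable with mean
  larger than $1$ reaches its mean with probability more than
  $\frac{1}{4}$. We derive this inequality from two textbook identities
  and the mean value theorem. The proof is self-contained and involves
  no approximation, numerical estimate, or case distinction.
\end{abstract}

\section{Motivation}

This note gives a short proof that a binomial random variable with mean
larger than $1$ is at least as large as its mean with probability more
than $\frac{1}{4}$. When the variance is large, this probability is
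close to $\frac{1}{2}$ by the central limit theorem. The constant
$\frac{1}{4}$, however, comes from an experiment with only two trials.
Proofs based on approximation therefore need explicit error terms,
followed by separate arguments for the parameters that those terms do
not cover. We will instead compare one binomial distribution directly
with another.

The inequality is used in learning theory to establish relative
deviation bounds \cite{AnthonyShaweTaylor1993,Vapnik1998}. Rigollet and
Tong \cite{RigolletTong2011} treated success probabilities up to
$\frac{1}{2}$ by comparing beta integrals. The general statement is due
to Greenberg and Mohri \cite{GreenbergMohri2014}, whose proof rests on
the error bound for the Camp-Paulson approximation.

Several other proofs have since appeared. Doerr \cite{Doerr2018}
combines the theorem on the binomial median with Stirling's formula and
an analysis of small cases. Pinelis \cite[Appendix]{Pinelis2021} uses a
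Berry-Esseen bound and distinguishes five cases. Ai, Karagiannis,
Ku\v{z}elka, and Pelekis \cite{AiEtAl2026} recently deduced the
inequality from a more general theorem on distributions with log-concave
tails. Their proof is elementary. It has two cases, each with its own
comparison of the tail to a geometric series.

The shortest derivations we know are the main proof of Pinelis
\cite{Pinelis2021} and that of Wiklund \cite{Wiklund2023}. Both reduce
the problem to an integer mean $k$ and then lower the number of trials
to $k + 1$. The difficulty is to show that lowering the number of trials
does not increase the probability of exceeding $k$. For that step,
Pinelis invokes a result of Anderson and Samuels
\cite[Theorem~2.1]{AndersonSamuels1967}, and Wiklund the theorem of
Hoeffding \cite{Hoeffding1956} from which it follows. Hoeffding's
theorem solves an extremal problem over all sums of independent
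Bernoulli variables with a given mean and arbitrary, unequal success
probabilities.

We keep the outline of Pinelis and Wiklund, whose first step is the
reduction used in \cite{GreenbergMohri2014}. Our contribution is to
replace the imported theorem by one application of the mean value
theorem, displayed in~\eqref{eq:key} below. The complete proof is then
about as long as what remains of theirs after that theorem is granted.
The inequalities stated in this note are all known. We have not seen the
argument~\eqref{eq:key} elsewhere, although we cannot exclude that so
short an observation has been made before.

Section~\ref{sec:main} fixes the notation and states the theorem.
Section~\ref{sec:proof} contains its proof and two corollaries.

\section{Main result}
\label{sec:main}

We first recall the distribution under study.

\begin{definition}
  \emph{For an integer $m \geq 1$ and $p \in [0, 1]$, we write
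  $X \sim B(m, p)$ when $X$ counts the successes in $m$ independent
  trials that each succeed with probability $p$. Thus $\E[X] = mp$ and}
  \begin{equation*}
    \Pr[X = j] = \binom{m}{j} p^j (1 - p)^{m - j},
    \qquad j = 0, 1, \ldots, m.
  \end{equation*}
\end{definition}

\begin{theorem}[Greenberg and Mohri]
\label{th:main}
  Let $m$ be a positive integer, let $\frac{1}{m} < p \leq 1$, and let
  $X \sim B(m, p)$. Then,
  \begin{equation*}
    \Pr\big[X \geq \E[X]\big] > \frac{1}{4}.
  \end{equation*}
\end{theorem}

No larger constant is possible: for $m = 2$ and $p > \frac{1}{2}$ the
probability equals $p^2$, which can be arbitrarily close to
$\frac{1}{4}$.

The idea of the proof can be described with a coin. Suppose that we
expect $k$ heads and hope for more than $k$. Flipping the coin one more
time improves our chances. Reducing its bias until we again expect $k$
heads worsens them. We will see that the loss is smaller than the gain.
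The worst case is thus the one with only $k + 1$ flips, all of which
must come up heads.

\section{Proof}
\label{sec:proof}

The proof uses two lemmas. The first measures the effect of an
additional trial and that of a change of bias, and the second compares
them. Fix an integer $k \geq 1$. For integers $n \geq k$ and
$x \in [0, 1]$, define
\begin{equation*}
  F_n(x) = \Pr_{Y \sim B(n, x)}[Y > k], \qquad
  b_n(x) = \Pr_{Y \sim B(n, x)}[Y = k]
         = \binom{n}{k} x^k (1 - x)^{n - k}.
\end{equation*}
We begin with two classical identities.

\begin{lemma}
\label{lemma:identities}
  For all $n \geq k$ and $x \in [0, 1]$,
  \begin{equation*}
    F_{n + 1}(x) - F_n(x) = x \, b_n(x)
    \qquad \text{and} \qquad
    F'_{n + 1}(x) = (n + 1) \, b_n(x).
  \end{equation*}
  In particular, $F_{n + 1}$ is strictly increasing on $[0, 1]$.
\end{lemma}

\begin{proof}
  Let $Y \sim B(n, x)$. An additional trial lifts the count above $k$
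  exactly when $Y = k$ and that trial succeeds, which gives the first
  identity. For the second, the product rule yields
  \begin{equation*}
    \frac{d}{dx} \left[ \binom{n + 1}{j} x^j (1 - x)^{n + 1 - j} \right]
    = (n + 1) \big( \Pr[Y = j - 1] - \Pr[Y = j] \big).
  \end{equation*}
  The sum over $j = k + 1, \ldots, n + 1$ telescopes to
  $(n + 1) \, b_n(x)$, which is positive for $0 < x < 1$. \qed
\end{proof}

The next lemma is the case of the Anderson-Samuels inequality that we
need.

\begin{lemma}
\label{lemma:step}
  For all $n > k$, we have
  $F_{n + 1}\big(\frac{k}{n + 1}\big) > F_n\big(\frac{k}{n}\big)$.
\end{lemma}

\begin{proof}
  Let $s = \frac{k}{n + 1}$ and $t = \frac{k}{n}$, so that
  $(n + 1)(t - s) = t$. The function $b_n$ is strictly increasing on
  $(0, t]$, since its logarithmic derivative is
  $\frac{k - nx}{x (1 - x)}$. By the mean value theorem and
  Lemma~\ref{lemma:identities}, for some $\xi \in (s, t)$,
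  \begin{equation}
  \label{eq:key}
    F_{n + 1}(t) - F_{n + 1}(s)
    \;=\; t \, b_n(\xi)
    \;<\; t \, b_n(t)
    \;=\; F_{n + 1}(t) - F_n(t).
  \end{equation}
  Hence $F_{n + 1}(s) > F_n(t)$. \qed
\end{proof}

The theorem follows by chaining these inequalities.

\begin{proof}[of Theorem~\ref{th:main}]
  Let $k$ be the integer with $k < mp \leq k + 1$. Since
  $1 < mp \leq m$, we have $1 \leq k \leq m - 1$. Using first that $F_m$
  is strictly increasing, and then Lemma~\ref{lemma:step} for each $n$
  with $k < n < m$, we obtain
  \begin{equation}
  \label{eq:chain}
    \Pr\big[X \geq \E[X]\big]
    = F_m(p)
    > F_m\big(\tfrac{k}{m}\big)
    \geq F_{k + 1}\big(\tfrac{k}{k + 1}\big)
    = \big(1 - \tfrac{1}{k + 1}\big)^{k + 1}.
  \end{equation}
  Bernoulli's inequality states that $(1 - u)^r \geq 1 - ru$ for
  $u \in (0, 1)$ and real $r \geq 1$. With $u = \frac{1}{k + 1}$ and
  $r = \frac{k + 1}{2}$, it gives
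  $\big(1 - \frac{1}{k + 1}\big)^{(k + 1)/2} \geq \frac{1}{2}$. Squaring
  shows that the last term of~\eqref{eq:chain} is at least
  $\frac{1}{4}$. \qed
\end{proof}

The companion bound of \cite{GreenbergMohri2014} for the lower tail is
obtained by counting failures instead of successes.

\begin{corollary}
  If $X \sim B(m, p)$ with $0 \leq p < 1 - \frac{1}{m}$, then
  $\Pr\big[X \leq \E[X]\big] > \frac{1}{4}$.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{th:main} to $m - X \sim B(m, 1 - p)$. \qed
\end{proof}

The same argument also recovers the refinement of Doerr
\cite{Doerr2018} and Pinelis \cite{Pinelis2021}, including its case of
equality. The range $mp < 1$ is handled as in their papers.

\begin{corollary}
  If $X \sim B(m, p)$ with $\frac{\ln(4/3)}{m} \leq p < 1$, then
  $\Pr\big[X > \E[X]\big] \geq \frac{1}{4}$, with equality only for
  $m = 2$ and $p = \frac{1}{2}$.
\end{corollary}

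\begin{proof}
  If $mp < 1$, the probability is
  $1 - (1 - p)^m > 1 - e^{-mp} \geq \frac{1}{4}$. Otherwise,
  $k = \lfloor mp \rfloor$ satisfies $1 \leq k \leq m - 1$ and, as
  in~\eqref{eq:chain},
  \begin{equation*}
    \Pr\big[X > \E[X]\big]
    = F_m(p)
    \geq F_m\big(\tfrac{k}{m}\big)
    \geq \big(1 - \tfrac{1}{k + 1}\big)^{k + 1}
    \geq \tfrac{1}{4}.
  \end{equation*}
  The first inequality is strict unless $p = \frac{k}{m}$, and the
  second is strict unless $m = k + 1$. The third is strict unless
  $k = 1$, since Bernoulli's inequality is strict for $r > 1$. \qed
\end{proof}

\section{Conclusion}

We proved the inequality of Greenberg and Mohri, in its strict form and
over its entire range of parameters, using only one-variable calculus.
The role played in earlier proofs by a normal approximation, by
log-concavity, or by Hoeffding's theorem is taken here by a familiar
fact: the probability of exactly $k$ successes in $n$ trials is largest
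when the success probability is $\frac{k}{n}$.

\end{document}
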